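# Maintaining exact Fisher equilibrium in tree networks in sublinear time per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Jain, Talwar and Vazirani computed the Fisher equilibrium of a single-source tree network with $m$ edges in $O(m^3)$ time. Later published results give $O(m\log m)$. We show that, after $O(m\log m)$ preprocessing, the exact equilibrium of a changed market can be found in sublinear time. An edit changes a budget or a capacity, adds or removes a leaf, or moves a subtree. The equilibrium is kept implicitly, and a query returns one rate or one edge price. Any $r$ edits to the preprocessed market are solved in $O(r\log^3m)$ time, with $O(\log m)$ time per query. An unlimited sequence of edits is handled in $O(\sqrt m\log^{3/2}m)$ worst-case time per edit and $O(1)$ time per query. Both algorithms are deterministic and strongly polynomial, and both extend to budget and capacity changes on single-source networks of bounded treewidth. Assuming the OMv conjecture, the exponent $1/2$ is optimal, already on trees of depth three. Under the same assumption we determine the whole trade-off between the update and query exponents.

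*Keywords:* Fisher equilibrium; Leontief utilities; Rate control; Dynamic algorithm; Parametric minimum cut

## 1. Motivation

Kelly, Maulloo and Tan [15] proposed to control congestion by putting prices on links. Garg, Jain, Talwar and Vazirani [8] studied this scheme as a Fisher market on a rooted tree, where edges sell capacity and each sink spends its budget on the path from the root. The utilities are Leontief, so gross substitutability fails. The main theorem of [8] is that an exact, rational equilibrium can nevertheless be found with $O(m^3)$ operations.

A network does not stay at one equilibrium for long. Users arrive and leave, budgets are revised, and capacities change. An operator may also want to test a few changes before making them. Every algorithm that starts from scratch pays $\Omega(m)$ for each such event. Repairing the solution entry by entry is no better: if all sinks share one bottleneck, raising one budget changes every rate.

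We therefore maintain a representation from which any rate or price can be read off. We prove three results.

- After $O(m\log m)$ preprocessing, a market that differs from the preprocessed one by $r$ edits is solved in $O(r\log^3m)$ time, however far the equilibrium moves (Theorem 1).
- If edits accumulate without limit, each costs $O(\sqrt m\log^{3/2}m)$ time in the worst case, and queries take constant time (Theorem 2).
- Assuming the OMv conjecture, update time $O(m^\alpha)$ and query time $O(m^\beta)$ are attainable, up to logarithmic factors, exactly when $\alpha\ge1/2$ or $\alpha+\beta\ge1$ (Theorems 2 and 3).

The upper bounds are unconditional and hold beyond trees, for single-source networks of bounded treewidth with the edits defined in Section 5.

## 2. Outline

Section 3 defines the equilibrium and Section 4 reviews earlier work. Section 5 specifies the edits and queries. Section 6 expresses the equilibrium through minimum cuts. Section 7 gives the algorithms. Section 8 analyses them and proves the lower bound. Section 9 lists open questions.

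## 3. Market equilibrium

A *market* is a directed graph $G=(V,E)$ with a source $s$, rational capacities $c_e>0$, and rational budgets $b_v\ge0$ for $v\in V'=V\setminus\{s\}$. Every vertex is reachable from $s$, and no edge enters $s$. Vertices with positive budget are *sinks*.

Given edge prices $p_e\ge0$, let $\mathrm{price}(v)$ be the price of a cheapest path from $s$ to $v$. Prices $p$ and rates $f$ form an *equilibrium* if some flow $g$ satisfies the following conditions.

1. $0\le g_e\le c_e$, and the net inflow at each $v\in V'$ is $f_v$.
2. If $p_e>0$, then $g_e=c_e$.
3. If $g_{uv}>0$, then $\mathrm{price}(v)=\mathrm{price}(u)+p_{uv}$.
4. $f_v=b_v/\mathrm{price}(v)$ for sinks, and $f_v=0$ otherwise.

On a tree directed away from $s$, these are the conditions of [8]. For general graphs this is the single-source market of Jain and Vazirani [14].

## 4. Literature related to computing and maintaining equilibria

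The relevant work falls into three groups.

The first group solves one market from scratch. Jain and Vazirani [14] gave a strongly polynomial algorithm for arbitrary single-source networks. The equilibrium rates are the lexicographically optimal flow values of Megiddo [17] and Fujishige [6], which can be computed by parametric maximum flow [7]. They also minimize $\sum_v f_v^2/b_v$ over maximum flows; see [6,18]. Hence the quadratic allocation algorithm of Hochbaum and Hong [13] solves the tree market in $O(m\log m)$ time. This is the best published bound we know of. Our preprocessing matches it, and we claim no improvement for a single static instance.

The second group supplies our tools. Monotonicity of parametric minimizers goes back to Topkis [19], and splitting a problem at a threshold is the method of Hochbaum [12]. Tables of cut values for pieces with small boundary appear in Hagerup et al. [9]. Fernández-Baca and Slutzki [4] treat parametric problems in bounded treewidth. Closest in technique are Kolmogorov, Pock and Rolinek [16]. For static total variation problems they pass piecewise linear messages on trees and recover the solution by clipping, and on chains they combine contraction with threshold search. Formula (3) below generalizes their clipping rule to a boundary of several vertices.

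The third group concerns dynamic problems. Our partition into clusters follows Frederickson [5]. Henzinger, Liu, Vondrák and Zheng [11] maintain a maximum weight basis of a laminar matroid in $O(\log n)$ time per update. There an update changes only a constant number of basis elements. Theorem 3 shows that, under the OMv conjecture of Henzinger, Krinninger, Nanongkai and Saranurak [10], no such bound holds for the tree market. We know of no earlier sublinear worst-case update bound for its exact equilibrium.

## 5. Problem statement

Fix a constant $w$. A *layout* of a market is a tree $L$ of maximum degree three with the following properties. We call its vertices *nodes*.

- Each node $x$ has a set $\mathrm{bag}(x)\subseteq V'$ of at most $w+1$ vertices.
- The nodes whose bags contain a given vertex form a nonempty subtree.
- Each edge of $G$ and each budget (even a zero one) is stored at one node, whose bag contains the vertices of $V'$ involved. A node stores at most one item.

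If the underlying undirected graph has treewidth at most $w$, a tree decomposition of width $w$ can be found in linear time [3]. Duplicating its nodes gives a layout of linear size.

An *edit* turns a layout of a market into a layout of another market and touches $O(1)$ nodes. A node is *touched* if it is created or deleted, or if its bag, item or set of neighbours changes. In particular, changing one budget or capacity is an edit. Throughout, $m\ge2$ is a known upper bound on the number of edges, and $N=O(m)$ bounds the number of nodes.

For a tree market we use the following layout, with $w=1$. There is a node $[v]$ with bag $\{v\}\setminus\{s\}$ for each vertex, and a node $[uv]$ with bag $\{u,v\}\setminus\{s\}$ for each edge. Join $[uv]$ to $[v]$. For each $u$, join $[u]$ and all its nodes $[uv]$ in a path starting at $[u]$. Adding a leaf, removing a leaf, and moving a subtree to a new parent outside it are then edits, since each splices one node into or out of at most two such paths.

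A *query* asks for the rate of a given sink or the price of a given edge. All answers for one market must come from the same equilibrium. The flow $g$ is not reported. Arithmetic operations and comparisons have unit cost, and hidden constants depend on $w$.

## 6. Convex program and equilibrium

The conditions of Section 3 are the optimality conditions for maximizing $\sum_v b_v\log f_v$ over feasible flows, so the equilibrium rates are unique [8,14]. We work with the associated cut problem.

For $S\subseteq V'$, let $\kappa(S)$ be the total capacity of the edges leaving $S\cup\{s\}$, and write $b(S)=\sum_{v\in S}b_v$. For $\lambda>0$, put

$$\Phi(S,\lambda)=\kappa(S)+\lambda\, b(S).\tag{1}$$

**Definition 1 (System).** A *system* on an interval $I=(\ell,h)\subseteq(0,\infty)$ is a function $\Phi(S,\lambda)$, where $S$ ranges over the subsets of a finite set of *variables*. It is continuous in $\lambda$, with finitely many affine pieces, and satisfies

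$$\Phi(S\cup S',\lambda)+\Phi(S\cap S',\lambda')\le\Phi(S,\lambda)+\Phi(S',\lambda')\qquad(\lambda\le\lambda').\tag{2}$$

The contribution of each edge and each budget to (1) satisfies (2). Sums of systems are systems. Fixing variables to lie in or out of $S$, or shrinking $I$, also preserves (2).

If $S$ is a minimizer at $\lambda$ and $S'$ is one at $\lambda'\ge\lambda$, then (2) shows that $S\cup S'$ is a minimizer at $\lambda$. So there is a largest minimizer $S(\lambda)$, and it shrinks as $\lambda$ grows. The *level* of a variable $v$ is

$$\lambda_v=\sup\big(\{\ell\}\cup\{\lambda\in I:v\in S(\lambda)\}\big)\in[\ell,h].$$

By continuity, a set that is a minimizer just below $\lambda$ is also one at $\lambda$. Thus, for $\lambda\in I$, we have $v\in S(\lambda)$ if and only if $\lambda\le\lambda_v$.

The next lemma is a form of the decomposition in [6,14,17].

**Lemma 1.** *Take the levels of (1) on $(0,\infty)$, and set $\lambda_s=\infty$ and $1/\infty=0$. An equilibrium is given by*

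$$f_v=b_v\lambda_v\ \text{ for sinks},\qquad p_{uv}=\max\{0,\ 1/\lambda_v-1/\lambda_u\}.$$

**Proof.** Reachability gives $\kappa(S)>0$ for $S\ne V'$. So $S(\lambda)=V'$ for small $\lambda$, and all levels are positive. For large $\lambda$, the set $S(\lambda)$ contains no sink, so sinks have finite levels.

Let $\mu_1<\dots<\mu_d$ be the finite levels. Put $S_i=\{v\in V':\lambda_v\ge\mu_i\}$ and $S_{d+1}=\{v\in V':\lambda_v=\infty\}$. Both $S_i$ and $S_{i+1}$ are minimizers at $\mu_i$, so $\kappa(S_{i+1})-\kappa(S_i)=f(S_i\setminus S_{i+1})$. Since $S_1=V'$, we obtain $\kappa(S_i)=f(V'\setminus S_i)$ for all $i$.

Now let $S$ be arbitrary and put $T_i=(S\cup S_{i+1})\cap S_i$. Optimality of $S_i$ at $\mu_i$ and submodularity of $\kappa$ give

$$f\big((S_i\setminus S_{i+1})\setminus S\big)\le\kappa(T_i)-\kappa(S_i)\le\kappa(S\cup S_{i+1})-\kappa(S\cup S_i).$$

Summing yields $f(V'\setminus S)\le\kappa(S\cup S_{d+1})$. The set $S_{d+1}$ has no sink and is a minimizer for large $\lambda$, so $\kappa(S_{d+1})\le\kappa(S\cap S_{d+1})$. Submodularity then gives $\kappa(S\cup S_{d+1})\le\kappa(S)$.

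By the max-flow min-cut theorem, some acyclic feasible flow $g$ delivers $f$. Since $\kappa(S_i)=f(V'\setminus S_i)$, it saturates every edge leaving $S_i\cup\{s\}$ and uses no edge entering that set. This proves condition 2. It also shows that $p_{uv}=1/\lambda_v-1/\lambda_u$ whenever $g_{uv}>0$.

Every path from $s$ to $v$ costs at least $1/\lambda_v$, and a path carrying flow costs exactly that. Every sink, and every edge carrying flow, lies on such a path. Conditions 3 and 4 follow. ∎

A query therefore reduces to finding at most two levels.

## 7. The algorithm

We cut the layout into pieces and summarize each piece for all values of $\lambda$ at once. An edit invalidates only a few summaries. The levels on the boundaries between pieces are found by binary searches in the summaries, which are never read in full. Every other level then follows from a formula.

We also use layouts for general systems. The bags then have bounded size and consist of variables, and $\Phi$ is a sum of *terms*, one for each node, each a system on that node's bag. For a market, the term of a node is the contribution of its item to (1), or zero if it has none.

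**Definition 2 (Cluster).** A *cluster* $C$ is a connected set of nodes. Its *degree* is the number of layout edges leaving it. Its *boundary* $\partial C$ is the union of the bags of its nodes that have a neighbour outside $C$. The other variables in its bags form its *interior* $C^\circ$.

Interior variables occur in no bag outside $C$. A cluster of degree at most three has a boundary of constant size.

**Definition 3 (Table).** Let $\Phi_C$ be the sum of the terms in $C$. For $X\subseteq\partial C$, put

$$\Psi_C(X,\lambda)=\min_{Y\subseteq C^\circ}\Phi_C(X\cup Y,\lambda).$$

The *table* of $C$ stores each function $\Psi_C(X,\cdot)$ as a sorted array of affine pieces. For $v\in C^\circ$, the *inner level* $\sigma_v^X$ is the level of $v$ in the system $(Y,\lambda)\mapsto\Phi_C(X\cup Y,\lambda)$.

Lemma 2 will show that, whatever the system looks like outside $C$,

$$\lambda_v=\max_{X\subseteq\partial C}\ \min\big(\{\sigma_v^X\}\cup\{\lambda_u:u\in X\}\big)\qquad(v\in C^\circ).\tag{3}$$

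Given a partition into clusters of degree at most three, contract each cluster $C$ to a node with bag $\partial C$ and term $\Psi_C$. We call the result the *quotient*.

To handle a sequence of edits, fix an integer $B$ with $1\le B\le m$. A cluster is *legal* if it is a single node, or if it has degree at most two and at most $B$ nodes. We maintain three invariants.

- **I1.** The layout is partitioned into legal clusters, and each node knows its cluster.
- **I2.** There are at most $12N/B+2$ clusters.
- **I3.** Each cluster stores its table and all its inner levels.

**Algorithm 1 (Update).**

1. Apply the edit, and call **repair** to restore I1 and I2.
2. For each new cluster $C$ and each $X\subseteq\partial C$, call **tabulate** on $\Phi_C$ with the boundary fixed to $X$. This restores I3.
3. Call **solve** on the quotient to find the levels of all boundary variables.

To find $\lambda_v$, go to the cluster that stores $b_v$. Either $v$ is on its boundary, or (3) applies.

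The same subroutines give both of our upper bounds. They hold for tree markets and, more generally, for markets with a layout of fixed width $w$.

**Theorem 1.** *A market can be preprocessed deterministically in $O(m\log m)$ time and space so that the following holds. Given any $r$ edits, $1\le r\le m$, applied in succession to the preprocessed market, $O(r\log^3m)$ time suffices to build a representation of an exact equilibrium of the resulting market. It answers each query in $O(\log m)$ time. The preprocessing can be reused for any number of such batches, each starting from the original market.*

**Theorem 2.** *After $O(m\log m)$ preprocessing, an exact equilibrium can be maintained deterministically under any sequence of edits, using $O(m)$ space, with either of the following worst-case bounds:*

*(a) $O(\sqrt m\log^{3/2}m)$ per edit and $O(1)$ per query;*

*(b) $O(B\log m)$ per edit and $O((m/B)\log^2m)$ per query, for any chosen integer $1\le B\le m$.*

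### 7.1. Subroutine tabulate

The input is a system whose terms are affine on $I$. The output consists of all levels and the function $\min_S\Phi(S,\cdot)$. A layout with one node is handled by enumerating the subsets of its bag.

Otherwise, build a *hierarchy* of clusters, starting from the whole layout. A cluster $P$ with more than one node is split at a node $z$. Its children are $\{z\}$ and the components of $P-z$. If $P$ has degree at most two, $z$ is a centroid of $P$. If $P$ has degree three, $z$ is the tree median of the inner endpoints of its three leaving edges.

Next compute the tables from the bottom up. The table of a single node is its term. For a cluster $P$ with children $P_i$, put $Z_P=\bigcup_i\partial P_i$, which contains $\partial P$. For each $X\subseteq\partial P$, minimize $\sum_i\Psi_{P_i}$ over the variables $Z_P\setminus\partial P$, sweeping through the merged breakpoints of the children. Record $\Psi_P(X,\cdot)$, joining consecutive collinear pieces. Also record $\sigma_v^X$ for $v\in Z_P\setminus\partial P$.

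Finally, go down the hierarchy. At $P$, use (3) to extend the levels from $\partial P$ to $Z_P$.

### 7.2. Subroutine solve

The input is a system on $(0,\infty)$ whose terms are given as tables. The output consists of all levels.

The subroutine keeps *tasks* $(U,(\ell,h))$ with disjoint intervals. The set $U$ consists of the variables with $\ell\le\lambda_v<h$, where level $\infty$ is included when $h=\infty$. Initially there is one task, containing all variables.

The *nodes of a task* are those whose bags meet $U$. Its *system* is the sum of their terms on $(\ell,h)$, with the variables of higher tasks fixed in $S$ and those of lower tasks fixed outside $S$. Its *weight* is the number of breakpoints that the arrays at its nodes have in $(\ell,h)$.

**Algorithm 2 (solve).** In each round, do the following for every task of positive weight.

1. In each array at a node of the task, locate the breakpoints in $(\ell,h)$ by binary search. If there are any, take their median and weight it by their number. Let $\mu$ be the weighted median of these medians.
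2. Evaluate the terms at $\mu$, and find the largest minimizer $U^+$ of the task's system at $\mu$.
3. Replace the task by $(U^+,(\mu,h))$ and $(U\setminus U^+,(\ell,\mu))$. Discard a task if its variable set is empty.

When all weights are zero, every task has affine terms. Call **tabulate** on each connected component of its nodes.

### 7.3. Subroutine repair

Make every surviving touched node a cluster by itself. Removing the touched nodes breaks their former clusters into connected pieces. In a piece of degree above two, consider the smallest subtree of $L$ containing the edges that leave the piece. Make each branching node of this subtree a cluster by itself. All remaining components of the pieces become clusters.

Two adjacent clusters are *mergeable* if their union is legal. Keep a list of the mergeable pairs. While I2 fails, merge a pair from the list.

## 8. Analysis

**Lemma 2.** *Let $C$ be a cluster.*

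*(a) $\Psi_C$ is a system. Replacing $\Phi_C$ by $\Psi_C$ preserves the levels of all variables outside $C^\circ$.*

*(b) Formula (3) holds.*

*(c) If the terms in $C$ are affine, each $\Psi_C(X,\cdot)$ has at most $|C^\circ|$ breakpoints.*

*Moreover, every quotient is a layout, and it has the original levels on its variables.*

**Proof.** Let $Y(X,\lambda)$ be the largest minimizer in the definition of $\Psi_C$. Apply (2) for $\Phi_C$ to $X\cup Y(X,\lambda)$ and $X'\cup Y(X',\lambda')$. This gives (2) for $\Psi_C$.

No term outside $C$ involves $C^\circ$. So a set minimizes $\Phi$ exactly when its part outside $C^\circ$ minimizes the reduced system and its part inside is optimal given the boundary. Hence $S(\lambda)\setminus C^\circ$ is the largest reduced minimizer, proving (a). Also,

$$S(\lambda)\cap C^\circ=Y(S(\lambda)\cap\partial C,\lambda).$$

For (b), let $X\subseteq X'$, $Y=Y(X,\lambda)$ and $Y'=Y(X',\lambda)$. By (2), with all terms taken at $\lambda$,

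$$\Phi_C(X'\cup Y\cup Y')+\Phi_C(X\cup(Y\cap Y'))\le\Phi_C(X\cup Y)+\Phi_C(X'\cup Y').$$

Since $Y$ is optimal for $X$, the set $Y\cup Y'$ is optimal for $X'$. Thus $Y\subseteq Y'$.

It follows that $v\in S(\lambda)$ if and only if $v\in Y(X,\lambda)$ for some $X\subseteq S(\lambda)\cap\partial C$. Equivalently, some $X$ satisfies $\lambda\le\sigma_v^X$ and $\lambda\le\lambda_u$ for all $u\in X$. This holds for every $\lambda\in I$, and both sides of (3) lie in $[\ell,h]$, so they are equal.

For (c), the set $Y(X,\lambda)$ shrinks as $\lambda$ grows, so it changes at most $|C^\circ|$ times. Between changes, $\Psi_C(X,\cdot)$ is affine.

Finally, suppose $v\in\partial C\cap\partial C'$ for two clusters of a partition. Every bag on the path between them contains $v$. The path enters each intermediate cluster at a node with an outside neighbour, so $v$ is on that cluster's boundary too. Hence the quotient is a layout. Applying (a) to each cluster proves the claim about its levels. ∎

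**Lemma 3.** *On a layout with $k$ nodes, **tabulate** is correct and takes $O(k\log(2k))$ time and space. Its hierarchy has depth $O(\log(2k))$, and every cluster in it has degree at most three.*

**Proof.** A centroid split leaves components of at most half the size and of degree at most three. A median split leaves components of degree at most two, since each contains at most one of the three endpoints. Sizes therefore halve every two steps. Each split takes linear time.

A cluster $P$ has at most four children, so $|Z_P|=O(1)$. By Lemma 2(c), their tables have $O(|P|)$ breakpoints in total. Between consecutive breakpoints, the sweep takes the lower envelope of $O(1)$ lines and determines where the largest minimizer changes. Thus it costs $O(|P|)$, and each layer of the hierarchy costs $O(k)$.

Lemma 2(a), applied with $X$ fixed, shows that the sweep finds the correct table and inner levels. The root has empty boundary, so its table is $\min_S\Phi(S,\cdot)$. Lemma 2(b) justifies the downward pass. That pass reaches every variable, since the boundary of a single node is its whole bag. ∎

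**Lemma 4.** *Suppose a layout has $k=O(m)$ nodes, and its terms are given by pointers to tables with $O(m)$ pieces each. Then **solve** finds all levels in $O(k\log^2m)$ time, using $O(k)$ additional space apart from the calls to **tabulate**.*

**Proof.** Consider a task and a value $\lambda\in(\ell,h)$. Variables of higher tasks lie in $S(\lambda)$, and those of lower tasks do not. The omitted terms do not depend on $U$. Hence the largest minimizer of the task's system is $S(\lambda)\cap U$. This shows that step 3 preserves the meaning of the tasks. Since the levels of $U$ lie in $[\ell,h]$, it also shows that the task's system has the original levels.

The nodes of a task induce a forest that contains the whole subtree of each variable in $U$. Its components are therefore independent systems, and the final calls to **tabulate** are correct.

Let a task have $k_U$ nodes. The sets $U$ are disjoint and bags have bounded size, so $\sum_Uk_U=O(k)$ at all times. The binary searches for one task cost $O(k_U\log m)$, and weighted selection costs $O(k_U)$ [2]. Dynamic programming over the forest finds $U^+$ in $O(k_U)$ time, by minimizing the pair (value, minus cardinality) lexicographically. A round therefore costs $O(k\log m)$.

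At least a quarter of the breakpoints counted by a task are at most $\mu$, and at least a quarter are at least $\mu$. A new task uses a subset of the old nodes, so its weight is at most $3/4$ of the old weight. The initial weight is $O(m^2)$, so there are $O(\log m)$ rounds. By Lemma 3, the final calls cost $O(k\log(2k))$ in total. ∎

**Lemma 5.** *Subroutine **repair** restores I1 and I2 in $O(B)$ time and creates $O(1)$ clusters.*

**Proof.** The touched nodes lie in $O(1)$ old clusters. Removing them leaves $O(1)$ pieces, each with at most $B$ nodes and degree $O(1)$. Each piece has $O(1)$ branching nodes. After they are removed, a remaining component meets the chosen subtree in a path, and its only leaving edges are the two that continue this path. So I1 holds, and the number of clusters has grown by $O(1)$.

Suppose there are $k>12N/B+2$ clusters. We show that a mergeable pair exists. The quotient is a tree of maximum degree three. If it has $a$ leaves, it has $a-2$ nodes of degree three. Call an edge *light* if the degrees of its ends sum to at most four. The $a$ edges at leaves are light. Every edge that is not light meets a node of degree three, so there are fewer than $3a$ such edges. Thus at least $(k-1)/4$ edges are light.

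Each cluster meets at most three edges. So some light edge joins two clusters of total size at most $12N/(k-1)<B$. Their union has degree at most two and is legal.

Consequently $O(1)$ merges restore I2. Each split or merge costs $O(B)$ and changes $O(1)$ entries in the list of mergeable pairs. ∎

**Proof of Theorem 1.** Run **tabulate** on the market. Keep the hierarchy, its tables, the recorded inner levels, and the leaving edges of every cluster.

Apply the $r$ edits and mark every cluster of the hierarchy that contains a touched node. There are $O(r\log m)$ marked clusters. Take the unmarked children of marked clusters, together with the surviving touched nodes as singletons. These partition the edited layout into $k=O(r\log m)$ clusters of degree at most three. Clearly $k\le N$.

An unmarked cluster has the same nodes, terms and leaving edges as before, so its stored data remain valid. We find the neighbour across each leaving edge by climbing the hierarchy. This builds the quotient in $O(r\log^2m)$ time, with pointers to the existing tables. By Lemma 4, **solve** finds its levels in $O(r\log^3m)$ time.

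To find $\lambda_v$, let $x$ be the node storing $b_v$. If $x$ is touched, $v$ is a variable of the quotient. Otherwise, descend the hierarchy from the part containing $x$ to $\{x\}$. At each cluster $P$ on the way, extend the levels from $\partial P$ to $Z_P$ by (3). This takes $O(\log m)$ time and yields $\lambda_v$. Lemma 1 then answers the query.

Undoing the edits and erasing the marks restores the preprocessed structure. ∎

**Proof of Theorem 2.** Start from singleton clusters and merge until I2 holds, as in Lemma 5. Concatenating node lists makes each initial merge cost $O(1)$, and the nodes are labelled at the end. Then establish I3 by Lemma 3 and run **solve**. The tables in this last call have $O(B)$ pieces each, and there are $O(m/B)$ of them.

For (b), the initial call to **solve** is omitted. For (a), it costs $O(m)$ with the choice of $B$ below. In both cases preprocessing takes $O(m\log m)$ time.

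We keep only the final tables and inner levels, which occupy $O(|C|)$ space for a cluster $C$. Here **tabulate** can discard the tables of the children once the parent's table is built, so it also runs in linear space. The total space is $O(m)$.

By Lemmas 3 and 5, steps 1 and 2 of Algorithm 1 take $O(B\log m)$ time. All other clusters are untouched, so their data remain valid. By I2 and Lemma 4, step 3 takes $O((m/B)\log^2m)$ time. Formula (3) has constant size, so a query then takes $O(1)$ time.

Choosing $B=\min\{m,\lceil\sqrt{m\log m}\rceil\}$ proves (a). Postponing step 3 until a query arrives proves (b). ∎

### 8.1. Rational solution

Every affine piece in a table is the cost of a particular cut in part of the network. Its two coefficients are thus a sum of capacities and a sum of budgets. Every breakpoint, pivot $\mu$ and finite level is the intersection of two such lines, and hence a ratio of differences of these sums. The remaining numbers arise by evaluating such lines at pivots or by applying Lemma 1.

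All answers are therefore rational, and all numbers have length polynomial in that of the current data. The operation counts do not depend on the data values, so the algorithms are strongly polynomial.

### 8.2. Trees of depth three and a lower bound

In the online matrix-vector problem (OMv), an $n\times n$ Boolean matrix is given, followed by $n$ vectors. Each Boolean product must be output before the next vector arrives. The *OMv conjecture* [10] states that, for every $\varepsilon>0$, no algorithm with error probability at most $1/3$ solves this problem in $O(n^{3-\varepsilon})$ time. Recent algorithms affect certain "hinted" variants [1]. We use only the original conjecture, which to our knowledge is open.

**Theorem 3.** *Assume the OMv conjecture, and let $\alpha,\beta\ge0$ satisfy $\alpha<1/2$ and $\alpha+\beta<1$. No word-RAM data structure maintains exact equilibrium rates with polynomial preprocessing time, amortized update time $O(m^\alpha)$ and amortized query time $O(m^\beta)$, even with error probability $1/3$ per query.*

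*This holds for a fixed tree of depth three whose sinks are its leaves, with polynomially bounded integer data, when only budgets change and only one fixed sink is queried.*

**Proof.** Let $M$ be an $n_1\times n_2$ matrix of zeros and ones. Put

$$D=(n_2+1)^2,\qquad K=(n_2+1)(n_1D+2n_2).$$

Join $s$ to a hub by an edge of capacity $K$. Below the hub place a sink $z$, on an edge of capacity $K$, and vertices $v_1,\dots,v_{n_1}$, on edges of capacity $D$. Below $v_i$ place a sink $y_i$ on an edge of capacity $D$. For each $l$ with $M_{il}=1$, also place below $v_i$ a sink of budget $1$ on an edge of capacity $l+1$. The tree has $O(n_1n_2)$ edges.

Given $u\in\{0,1\}^{n_1}$, set the budget of $y_i$ to $1$ if $u_i=1$ and to $D$ otherwise. Let $|u|$ be the number of ones in $u$. On $[1,n_2+1]$, define

$$F(\lambda)=(n_1-|u|)D+\sum_{i:u_i=1}\Big(\lambda+\sum_lM_{il}\min\{\lambda,l+1\}\Big).$$

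Each summand in parentheses is at most $D$, so $F\le n_1D$.

Fix $j\in\{1,\dots,n_2\}$ and give $z$ a budget $A\in\{\lceil K/(j+1)\rceil,\ \lceil K/(j+1)\rceil+1\}$. Then

$$F(j)+Aj\le n_1D+\frac{Kj}{j+1}+2n_2\le K\le F(j+1)+A(j+1).$$

So there is a unique $\lambda^*\in[j,j+1]$ with $F(\lambda^*)+A\lambda^*=K$.

We claim that $f_z=A\lambda^*$. Use the following prices, with all other edges free.

- The edge out of $s$ has price $1/\lambda^*$.
- If $u_i=1$, the edge of capacity $l+1$ to a unit-budget sink below $v_i$, corresponding to $M_{il}=1$, has price $\max\{0,1/(l+1)-1/\lambda^*\}$. That sink receives $\min\{\lambda^*,l+1\}$, and $y_i$ receives $\lambda^*$. The flow into $v_i$ is at most $D$.
- If $u_i=0$, put $\theta_i=D/(D+\sum_lM_{il})\le1$. The edge into $v_i$ has price $1/\theta_i-1/\lambda^*\ge0$. Then $y_i$ receives $D\theta_i$ and each other sink below $v_i$ receives $\theta_i$, for a total of exactly $D$.

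The edge out of $s$ carries $F(\lambda^*)+A\lambda^*=K$. All capacities are respected and every priced edge is saturated. This is an equilibrium, and uniqueness of the rates proves the claim.

A query for $f_z$ thus reveals $\lambda^*=f_z/A$ and $F(\lambda^*)=K-f_z$. The two choices of $A$ give two distinct points of $[j,j+1]$. On this interval $F$ is affine, so we learn its slope

$$\gamma_j=|u|+\sum_{l\ge j}(u^{\mathsf T}M)_l.$$

With $\gamma_{n_2+1}=|u|$, we have $(u^{\mathsf T}M)_j=\gamma_j-\gamma_{j+1}$. Hence $n_1+2n_2$ updates and $2n_2$ queries compute $u^{\mathsf T}M$.

Suppose now that the data structure exists, with preprocessing time $O(m^d)$, where $d\ge1$. Replacing $\beta$ by $\max\{\alpha,\beta\}$ preserves the hypotheses, so assume $\alpha\le\beta$. For an OMv instance of order $n$, put

$$t=n^{1/(2d)},\quad \delta=\tfrac{1-\alpha-\beta}{2},\quad n_1=\lceil t^{(1-\alpha+\beta)/2}\rceil,\quad n_2=\lceil t^{(1+\alpha-\beta)/2}\rceil.$$

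As in [10], cut the transposed matrix into $O(n^2/t)$ blocks of size $n_1\times n_2$, padding with zeros, and build one market for each block. Preprocessing takes $O(n^2t^{d-1})=O(n^{5/2})$ time.

Since $n_2\le n_1$, one vector costs $O(n_1t^\alpha+n_2t^\beta)=O(t^{1-\delta})$ per block. This also covers combining the partial products. All $n$ vectors therefore cost $O(n^{3-\delta/(2d)})$.

The operations do not depend on earlier answers. So taking the majority answer among $O(\log n)$ independent copies makes all queries correct with probability at least $2/3$. The total time is still $O(n^{3-\varepsilon})$ for some $\varepsilon>0$, contradicting the conjecture. ∎

For polynomially bounded integer data, our algorithms run on a word RAM within the stated bounds. Theorem 2(a) covers every pair with $\alpha\ge1/2$. Theorem 2(b), with $B=\lceil m^\alpha\rceil$, covers the remaining pairs with $\alpha+\beta\ge1$. Both statements are up to logarithmic factors. Under the OMv conjecture, Theorem 3 excludes every other pair.

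## 9. Discussion

Theorems 1 and 3 separate two kinds of change. Testing one edit against a preprocessed market takes polylogarithmic time. Absorbing edits one after another, with fast queries, requires $m^{1/2-o(1)}$ time per edit unless the OMv conjecture fails.

Several questions remain. We have not determined the best logarithmic factors, and an unconditional polynomial lower bound is open. For networks other than trees, a structural change must come with a local change of the layout. It would be useful to allow every edge insertion that keeps the treewidth bounded. Finally, with several sources the equilibrium can be irrational [8], and the description by levels no longer applies. We do not know whether approximate equilibria of such trees can be maintained in sublinear time.
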